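# Characterizing Multi-group Agnostic PAC Learnability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multi-group agnostic learner must return one predictor that, on every group in a collection $\mathcal G$, is nearly as good as that group's best hypothesis in a class $\mathcal H$. We determine when this is possible. In binary classification, $(\mathcal H,\mathcal G)$ is learnable if and only if $\mathcal H$ has uniformly bounded VC dimension on the groups, and $\mathcal G$ has uniformly bounded VC dimension on the sets where two hypotheses disagree. More generally, we assign a *conflict dimension* $d$ to any collection of group–hypothesis pairs. For every collection, the sample complexity of reaching mass-weighted excess error $\alpha$ is $\tilde\Theta(d/\alpha^2)$. We also characterize learnability for real-valued predictors and for infinitely many labels.

## 1 Introduction

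A predictor that is accurate on average can serve part of a population badly. Following work of Blum and Lykouris (2020) in the online setting, Rothblum and Yona (2021) addressed this concern with *multi-group agnostic PAC learning*. A single predictor must compete with a class $\mathcal H$ on every group in an overlapping collection $\mathcal G$. They considered finite classes, and asked which losses make this goal achievable.

For a single group, the central theorem of PAC learning concerns classes. A class is learnable exactly when its VC dimension is finite, and that dimension determines its sample complexity. We know of no counterpart for multiple groups. Finite VC dimension of both $\mathcal H$ and $\mathcal G$ is sufficient (Tosh and Hsu, 2022), but neither condition is necessary.

For example, consider patients from an unbounded number of hospitals, each described by $r$ features. A group is defined by a linear criterion that may change from one hospital to the next. A hypothesis replaces a deployed model by a linear classifier at one hospital. Here $\mathcal G$ has infinite VC dimension, so the groups' losses cannot be estimated uniformly. Nevertheless, our results show that $\tilde O(r/\alpha^2)$ samples suffice to compete on all of them.

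### 1.1 Our contributions

We study two questions:

1. Which pairs $(\mathcal H,\mathcal G)$ are multi-group learnable?
2. How many samples does a given learnable pair require?

For binary classification, the answers depend on two parameters:
$$d^{\mathcal H}=\sup_{g\in\mathcal G}\mathrm{VC}(\mathcal H|_g),\qquad d^{\mathcal G}=\sup_{h,h'\in\mathcal H}\mathrm{VC}\big(\mathcal G|_{\{h\ne h'\}}\big).\tag{1}$$

1. The pair is learnable if and only if both parameters are finite. Thus the only obstacles are those already present with one group, or with two hypotheses.
2. For every pair, the sample complexity is $\tilde\Theta\big((d^{\mathcal H}+d^{\mathcal G})/\alpha^2\big)$, where $\alpha$ bounds each group's excess error multiplied by its mass. The learned classifier is deterministic.

Both answers follow from Theorem 4.1, which allows any finite number of labels and a different hypothesis class for each group. The parameter in that generality is the *conflict dimension*. It counts only shattered sets on which two group–hypothesis pairs give contradictory advice.

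The same idea extends beyond this setting. A scale-sensitive conflict dimension characterizes real-valued prediction under every continuous strictly proper loss (Theorem 4.2). For *every* bounded decomposable loss, learnability is equivalent to uniform learnability on the regions of conflict (Theorem 5.1). This yields a characterization for infinitely many labels (Corollary 5.2).

Finally, some learnable pairs behave differently from finite ones. To reach conditional excess error $\varepsilon$ on groups of mass $\gamma$, they need $\Omega(\log(1/\gamma)/(\gamma\varepsilon)^2)$ samples, whereas finite classes need a number linear in $1/\gamma$ (Theorem 5.3). The same example shows that the logarithmic factors in our upper bound cannot all be removed.

### 1.2 Related work

Tosh and Hsu (2022) obtained near-optimal rates for finite classes, and slower rates for VC classes. The closest result to ours is due to Okoroafor (2026), who gives an oracle-efficient learner using $\tilde O((\mathrm{VC}(\mathcal H)+\mathrm{VC}(\mathcal G))/\alpha^2)$ samples. His matching lower bound assumes that $\mathcal G$ contains the whole domain and is closed under complements, and that $\mathcal H$ contains a hypothesis and its negation. Under these assumptions, the parameters in (1) are the two VC dimensions. Sun et al. (2026) obtain faster rates under noise conditions. All these guarantees require $\mathrm{VC}(\mathcal G)<\infty$.

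The parameter $d^{\mathcal H}$ appears in upper bounds of Ardeshir et al. (2026) and Bergam et al. (2026a). The latter paper leaves the multiclass extension open. Bergam et al. (2026b) show that no condition on $\mathcal G$ is needed when every group has a perfect hypothesis. General collections of group–hypothesis pairs were considered by Globus-Harris et al. (2022), and are the *specialists* of Freund et al. (1997). Hu and Peale (2023) characterized other tasks involving two classes by a different parameter, the mutual VC dimension.

Our proofs borrow several techniques:

- leave-one-out symmetry (Haussler et al., 1994);
- covers built from unlabeled data (see Hopkins et al., 2022);
- the counting argument of Alon et al. (1997);
- sleeping experts, as used by Tosh and Hsu (2022), with the multiplicative update of Cesa-Bianchi et al. (2007);
- rounding of randomized predictors, as in Noarov and Roth (2026) and Okoroafor (2026).

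The main new ingredient is a decomposition of the domain into levels of conflict, together with a way to learn it from samples.

**Discussion.** Our results concern sample complexity, and we make no claim about running time. We treat decomposable losses, so the results complement the characterization of general losses by Rothblum and Yona. The bounds are nearly tight for every individual pair when excess error is weighted by group mass. In the conditional formulation they are nearly tight in the worst case.

**Organization.** Section 2 sets up the model and Section 3 defines the conflict dimension. Section 4 states the characterization and outlines its proof. Section 5 treats arbitrary losses and small groups. The appendices contain the complete proofs.

## 2 Preliminaries

**Setup and notation.** Let $\mathcal X$ be a domain, $Y$ a label set and $V$ a set of predictions. We take $\mathcal X$ and $Y$ to be countable, only to avoid questions of measurability. A distribution on $\mathcal X\times Y$ is denoted by $\mathcal D$, and its marginal on $\mathcal X$ by $P$. A predictor is a map $\mathcal X\to V$. A randomized predictor assigns a distribution on $V$ to each point and is charged its expected loss. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

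### 2.1 Loss functions

A decomposable loss is given by a function $\ell:\mathcal X\times Y\times V\to[0,1]$. We focus on two settings.

- **Classification with $K\ge2$ labels.** Here $Y=V=\{0,\frac1{K-1},\dots,1\}$, and $\ell$ is the 0-1 loss.
- **Prediction.** Here $Y=\{0,1\}$ and $V=[0,1]$. A loss is *continuous* if it has a modulus of continuity in $v$ that does not depend on $(x,y)$. It is *strictly proper* if it does not depend on $x$ and, for every $p$, its expectation under $y\sim\mathrm{Ber}(p)$ is minimized only at $v=p$. The squared loss has both properties.

### 2.2 Multi-group learnability

A *specialist* is a partial function $c$ from $\mathcal X$ to $V$, and a *benchmark* is a nonempty set $\mathcal C$ of specialists. A pair $(\mathcal H,\mathcal G)$ gives the benchmark $\{h|_g:h\in\mathcal H,\ g\in\mathcal G\}$. The *regret* of a predictor $f$ to $c$ is
$$R(f,c)=\mathbb E_{\mathcal D}\Big[\mathbf 1[x\in\mathrm{dom}(c)]\,\big(\ell(x,y,f(x))-\ell(x,y,c(x))\big)\Big].$$

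**Definition 2.1 (Learnability).** The sample complexity $m_{\mathcal C}(\alpha,\delta)$ is the least $m$ for which some learner has the following property. For every $\mathcal D$, given $m$ i.i.d. examples, with probability at least $1-\delta$ it returns a possibly randomized predictor $f$ with $\sup_{c\in\mathcal C}R(f,c)\le\alpha$. The benchmark is *learnable* if $m_{\mathcal C}(\alpha,\delta)<\infty$ for all $\alpha,\delta\in(0,1)$.

Rothblum and Yona require conditional excess loss at most $\varepsilon$ on all groups of mass at least $\gamma$. We call this the *$(\varepsilon,\gamma)$ guarantee*. Regret at most $\gamma\varepsilon$ implies it. Conversely, the $(\alpha,\alpha)$ guarantee implies regret at most $\alpha$. The two formulations therefore have the same learnable pairs.

### 2.3 Known results

A *cube* of a family $F$ of real functions is a triple $(T,a,b)$ with $a>b$ on $T$, such that for every $E\subseteq T$, some member of $F$ equals $a$ on $E$ and $b$ on $T\setminus E$. Its size is $|T|$. It is a *$\sigma$-cube* if $a\ge b+\sigma$ on $T$.

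**Fact 2.2 (Haussler and Long, 1995).** A family of functions from $n$ points to $q$ values with no cube larger than $N$ has at most $\sum_{i\le N}\binom ni\binom q2^i$ members.

**Fact 2.3 (Hoeffding, 1963).** Let $U$ be the average of a symmetric $[0,1]$-valued function over all $r$-element subsets of $Lr$ i.i.d. points. Then $\Pr[U\le\mathbb EU-t]\le e^{-2Lt^2}$ for $t>0$.

The *DS dimension* of a class is the supremum of $|T|$ over finite sets $T$ with the following property: there is a finite nonempty set of restrictions to $T$ in which every member has, for every $x\in T$, a neighbor differing from it exactly at $x$.

**Fact 2.4 (Daniely and Shalev-Shwartz, 2014; Brukhim et al., 2022).** For the 0-1 loss and any label set, agnostic PAC sample complexity is bounded in terms of the DS dimension, accuracy and confidence alone. At some fixed accuracy and confidence, realizable sample complexity tends to infinity with the DS dimension.

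## 3 The conflict dimension

Assume $V\subseteq[0,1]$. We view each specialist as a real function by giving it the value $-1$ where it is undefined. Let $0<s\le1/2$. As usual, $\mathcal C$ *$s$-shatters* $T$ if there is $r:T\to\mathbb R$ such that, for every $E\subseteq T$, some $c\in\mathcal C$ satisfies $c\ge r+s$ on $E$ and $c\le r-s$ on $T\setminus E$.

**Definition 3.1 (Conflict dimension).** The *$s$-conflict region* of $c,c'\in\mathcal C$ is
$$\mathrm{Con}_s(c,c')=\{x\in\mathrm{dom}(c)\cap\mathrm{dom}(c'):|c(x)-c'(x)|\ge s\}.$$
The *conflict dimension* $d_s(\mathcal C)$ is the supremum of the sizes of sets that are $s$-shattered by $\mathcal C$ and lie in a single $s$-conflict region. In classification it is the same for all $s\le1/(2K)$, and we write $d(\mathcal C)$.

If $d(\mathcal C)=0$, the specialists never disagree and no samples are needed. For a less trivial example, take any graph on $\mathcal X$. Let every clique predict 1 and every independent set predict 0. A conflict region then has at most one point, so $d(\mathcal C)\le1$, however complicated the graph is.

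For pairs, the dimension separates into two parts. Let $d_s^{\mathcal H}$ be the supremum of the sizes of sets that are $s$-shattered by $\mathcal H$ and lie in one group. Let $d_s^{\mathcal G}=\sup_{h,h'\in\mathcal H}\mathrm{VC}(\mathcal G|_{\{|h-h'|\ge s\}})$.

**Proposition 3.2.** For the benchmark of a pair $(\mathcal H,\mathcal G)$, the dimension $d_s$ is finite for all $s$ if and only if $d_s^{\mathcal H}$ and $d_s^{\mathcal G}$ are finite for all $s$. In binary classification, $d=\Theta(d^{\mathcal H}+d^{\mathcal G})$.

The proof is in Appendix A.

## 4 Finite conflict dimension $\iff$ Learnability

**Theorem 4.1 (Classification).** A benchmark with $K$ labels is learnable if and only if $d=d(\mathcal C)$ is finite. If $1\le d<\infty$, $\alpha\le1/50$ and $\delta\le1/25$, then
$$\Omega\Big(\frac{d}{\alpha^2\log K}\Big)\ \le\ m_{\mathcal C}(\alpha,\delta)\ \le\ O\Big(\frac d{\alpha^2}\log^8\frac{dK}{\alpha\delta}\Big).$$
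The upper bound is attained with deterministic classifiers.

**Theorem 4.2 (Prediction).** For a benchmark of $[0,1]$-valued specialists, the following are equivalent:

1. $d_s(\mathcal C)<\infty$ for every $s$.
2. $\mathcal C$ is learnable, with deterministic predictors, under every continuous loss.
3. $\mathcal C$ is learnable under some continuous strictly proper loss.

Both theorems follow from the next two lemmas.

**Lemma 4.3 (Upper bound).** Let $V\subseteq[0,1]$, $s\le1/20$ and $d=\max\{1,d_s(\mathcal C)\}<\infty$. Suppose that changing a prediction by at most $18s$ changes the loss by at most $\omega$. Then $O\big(d\alpha^{-2}\log^8\frac d{s\alpha\delta}\big)$ examples suffice to find, with probability at least $1-\delta$, a deterministic predictor $f$ with $\sup_cR(f,c)\le\alpha+\omega$.

**Lemma 4.4 (Lower bound).**

(a) In classification, let $1\le d\le d(\mathcal C)$ be an integer, $\alpha\le1/50$ and $\delta\le1/25$. Then $m_{\mathcal C}(\alpha,\delta)=\Omega(d/(\alpha^2\log K))$.

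(b) In prediction, if $d_s(\mathcal C)=\infty$ for some $s$, then $\mathcal C$ is not learnable under any continuous strictly proper loss.

For Theorem 4.1, apply Lemma 4.3 with $s=1/(20K)$ and $\omega=0$. For Theorem 4.2, take $s$ small enough that $\omega\le\alpha$. Appendices B and C prove the lemmas.

### 4.1 Overview of Lemma 4.3

We decompose an unlabeled sample using Algorithm 1. Say that two predictions *clash* if they differ by at least $2s$.

> **Algorithm 1: $\mathtt{Sweep}_J(z_1,\dots,z_n)$**
>
> Each index is *free*, *claimed* or *contested*. All start free. A specialist $c$ *advances* index $i$ if it is defined at $z_i$ and either $i$ is free, or $i$ is claimed and $c(z_i)$ clashes with the *default* of $i$.
>
> 1. For phases $j=1,\dots,J$: while some specialist advances more than $2^{-j}n$ indices, select the first such $c$ in a fixed well-ordering of $\mathcal C$, and update the indices it advances.
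>    - A free index $i$ becomes claimed, with default $c(z_i)$.
>    - A claimed index becomes contested, with *level* $j$. It keeps its default.
> 2. Give level $J+1$ to all uncontested indices, and a fixed default to all free indices.

At level $j$, the benchmark has dimension $O(2^jd)$. On the other hand, each specialist clashes with the default at that level on only an $O(2^{-j})$ fraction of the sample.

These two effects cancel. At each level we run a sleeping-experts algorithm that charges a penalty of order $\beta$ for leaving the default. Up to logarithms, its regret is
$$\beta\,2^{-j}+\frac{2^jd}{\beta n}.$$
For $\beta\approx2^j\sqrt{d/n}$, this is about $\sqrt{d/n}$ at every level.

It remains to extend the decomposition beyond the sample. The selected specialists may be useless for this: a clique that covers the sample need not cover any other point. Instead, we insert a new point into several independent samples, run $\mathtt{Sweep}$ on each, and take medians of the results. Each resulting level is almost contained in a set that depends only on $P$, and we show that $\mathcal C$ is simple on samples from that set.

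Algorithm 2 uses a set $V_0\subseteq V$ of at most $2/s$ points such that every prediction is within $s$ of $V_0$. The parameters $n,J,L$ are set in Appendix B.

> **Algorithm 2: the learner**
>
> 1. Draw unlabeled samples $S_1,\dots,S_L$ of size $n-1$. The $l$-th *vote* on a point $x$ is its level and default in $\mathtt{Sweep}_J(S_l,x)$, with the default rounded to $V_0$.
> 2. Let $\hat\jmath(x)$ be a median of the voted levels. Let $u(x)\in V_0$ be a median of the defaults among votes of level at least $\hat\jmath(x)$. Put $X_j=\{x:\hat\jmath(x)=j\}$.
> 3. Draw an unlabeled sample $Z$ of size $n$. For $j\le J$, choose a maximal family $\mathcal C_j\subseteq\mathcal C$ whose members pairwise differ by more than $3s$ somewhere on $Z\cap X_j$.
> 4. Form $\mathcal N_j$ by restricting each member of $\mathcal C_j$ to $X_j$. Replace each prediction at distance less than $3s$ from $u(x)$ by $u(x)$, and round the others to $V_0$.
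> 5. Using $2n$ labeled examples, obtain $f_j$ from Lemma B.5 with family $\mathcal N_j$, default $u$ and $\beta=2^{j-J}$.
> 6. Return the predictor equal to $f_j$ on $X_j$ for $j\le J$, and to $u$ on $X_{J+1}$.

### 4.2 Overview of Lemma 4.4

A large conflict dimension gives a large set $T$ and two different predictions $a,b$ at each of its points. One specialist predicts $b$ throughout $T$. For every $E\subseteq T$, another predicts $a$ exactly on $E$.

We make $a$ optimal on a hidden random minority $E$, and $b$ optimal elsewhere. A learner that cannot locate $E$ must predict $a$ on most of $T$ to satisfy the second specialist. It then loses to the first.

## 5 Arbitrary losses and small groups

For an arbitrary prediction set, the *conflict region* of two specialists is the set where both are defined and differ. Call $\mathcal C$ *locally learnable* if each conflict region has a learner for $\mathcal C$ that works for all distributions supported on that region, with a sample bound that does not depend on the region.

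**Theorem 5.1.** Under any bounded decomposable loss, a benchmark is learnable if and only if it is locally learnable.

**Corollary 5.2.** Under the 0-1 loss with a possibly infinite label set, $(\mathcal H,\mathcal G)$ is learnable if and only if
$$\sup_{g\in\mathcal G}\mathrm{DS}(\mathcal H|_g)<\infty\quad\text{and}\quad\sup_{h,h'\in\mathcal H}\mathrm{VC}\big(\mathcal G|_{\{h\ne h'\}}\big)<\infty.$$

The learners in these two statements return randomized predictors. The proofs are in Appendix D.

Theorem 4.1 gives the $(\varepsilon,\gamma)$ guarantee with $\tilde O(d/(\gamma\varepsilon)^2)$ samples. Appendix E shows that the quadratic dependence on $1/\gamma$ is necessary.

**Theorem 5.3.** For every $k\ge1$, there is a binary pair $(\mathcal H,\mathcal G)$ of conflict dimension $\Theta(k)$ with the following property. For all $\varepsilon\le1/20$ and all sufficiently small $\gamma$, achieving the $(\varepsilon,\gamma)$ guarantee with probability $9/10$ requires
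$$\Omega\Big(\frac{k\log(1/\gamma)}{\gamma^2\varepsilon^2}\Big)$$
samples. In particular, $m_{\mathcal C}(\alpha,1/10)=\Omega(k\log(1/\alpha)/\alpha^2)$ for small $\alpha$.

## References

- Alon, N., Ben-David, S., Cesa-Bianchi, N., and Haussler, D. (1997). Scale-sensitive dimensions, uniform convergence, and learnability. *JACM*.
- Ardeshir, N., Deng, S., Hsu, D., and Liu, J. (2026). Group-realizable multi-group learning by minimizing empirical risk. arXiv:2601.16922.
- Bergam, N., Deng, S., and Hsu, D. (2026a). A one-inclusion graph approach to multi-group learning. arXiv:2603.23208.
- Bergam, N., Deng, S., and Hsu, D. (2026b). The price of multi-group transductive learning. arXiv:2606.04423.
- Blum, A. and Lykouris, T. (2020). Advancing subgroup fairness via sleeping experts. *ITCS*.
- Brukhim, N., Carmon, D., Dinur, I., Moran, S., and Yehudayoff, A. (2022). A characterization of multiclass learnability. *FOCS*.
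- Cesa-Bianchi, N., Mansour, Y., and Stoltz, G. (2007). Improved second-order bounds for prediction with expert advice. *Machine Learning*.
- Daniely, A. and Shalev-Shwartz, S. (2014). Optimal learners for multiclass problems. *COLT*.
- Freund, Y., Schapire, R., Singer, Y., and Warmuth, M. (1997). Using and combining predictors that specialize. *STOC*.
- Globus-Harris, I., Kearns, M., and Roth, A. (2022). An algorithmic framework for bias bounties. *FAccT*.
- Haussler, D., Littlestone, N., and Warmuth, M. (1994). Predicting $\{0,1\}$-functions on randomly drawn points. *Information and Computation*.
- Haussler, D. and Long, P. (1995). A generalization of Sauer's lemma. *JCTA*.
- Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *JASA*.
- Hopkins, M., Kane, D., Lovett, S., and Mahajan, G. (2022). Realizable learning is all you need. *COLT*.
- Hu, L. and Peale, C. (2023). Comparative learning: A sample complexity theory for two hypothesis classes. *ITCS*.
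- Noarov, G. and Roth, A. (2026). Optimal deterministic multicalibration and omniprediction. arXiv:2606.20557.
- Okoroafor, P. (2026). Sample-optimal multi-group learning with an ERM oracle. arXiv:2610.15916.
- Rothblum, G. N. and Yona, G. (2021). Multi-group agnostic PAC learnability. *ICML*.
- Sun, H., Chzhen, E., Ganassali, L., and Stoltz, G. (2026). A general condition for fast rates in multi-group learning. arXiv:2610.26198.
- Tosh, C. and Hsu, D. (2022). Simple and near-optimal algorithms for hidden stratification and multi-group learning. *ICML*.

## Appendix A: Cubes and the proof of Proposition 3.2

The first lemma is the counting argument of Alon et al. (1997), applied to cubes.

**Lemma A.1.** Let $F$ be a nonempty family of functions from $n$ points to $q$ real values, any two of which differ by at least $\sigma>0$ somewhere. If $F$ has no $\sigma$-cube larger than $N$, then $\log_2|F|\le(N+1)\log_2^2(4nq^2)$.

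*Proof.* Put $M=4nq^2$. We show by induction that $|F|\ge M^i$ forces at least $2^i$ distinct $\sigma$-cubes. The empty cube handles $i=0$.

For $i\ge1$, form at least $|F|/4$ disjoint pairs from $F$. By pigeonhole, there are a point $x$, values $a\ge b+\sigma$, and subfamilies $F_a,F_b$ of size at least $|F|/M$ that take these respective values at $x$. No cube of either subfamily uses $x$. Every $\sigma$-cube common to both extends to a further $\sigma$-cube of $F$ that uses $x$. Hence $F$ has at least $2\cdot2^{i-1}$ such cubes.

There are at most $(1+nq^2)^N\le M^N$ possible cubes of size at most $N$. Thus $\lfloor\log_M|F|\rfloor\le N\log_2M$, which gives the bound. ∎

**Lemma A.2.** Suppose $|Z|\le n$ and $\mathcal C$ $s$-shatters no subset of $Z$ larger than $N$. Then any subfamily whose members pairwise differ by more than $3s$ somewhere on $Z$ has size $\exp\big(O((N+1)\log^2(n/s))\big)$.

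*Proof.* Round all values down to multiples of $s$. Any two rounded functions differ by at least $3s$ somewhere. If $(T,a,b)$ is a $3s$-cube of the rounded family, then $\mathcal C$ $s$-shatters $T$ with $r=a-s$. Apply Lemma A.1. ∎

**Lemma A.3.**

(a) In classification, if $1\le d\le d(\mathcal C)$ is an integer, then some conflict region contains a nonempty cube of $\mathcal C$ of size $\Omega(d/\log K)$.

(b) Suppose $d_s(\mathcal C)=\infty$ and $0<\tau\le s$. Round all defined values down to multiples of $\tau$. The rounded family has arbitrarily large $s$-cubes, each inside an $s$-conflict region of $\mathcal C$.

*Proof.* For (a), take a shattered set of size $d$ in a conflict region. Let $N\ge1$ be the size of the largest cube inside it. Fact 2.2 gives $2^d\le(edK^2/N)^N$, so $d/N=O(\log K)$.

For (b), take an $s$-shattered set of size $D$ in an $s$-conflict region. After rounding, any two of the $2^D$ shattering specialists differ by at least $s$ somewhere on it. Lemma A.1 gives an $s$-cube of size $\Omega(D/\log^2(D/\tau))-1$. Let $D\to\infty$. ∎

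*Proof of Proposition 3.2.* A subset of $g$ that is $s$-shattered by $\mathcal H$ lies in the $s$-conflict region of its all-high and all-low hypotheses, restricted to $g$. A subset of $\{|h-h'|\ge s\}$ that is shattered by $\mathcal G$ lies in some group $g$, hence in $\mathrm{Con}_s(h|_g,h'|_g)$. It is $s$-shattered with $r=-1/2$. Therefore $d_s\ge\max\{d_s^{\mathcal H},d_s^{\mathcal G}\}$.

Conversely, take a cube $(T,a,b)$ from Lemma A.3 inside $\mathrm{Con}_s(h|_g,h'|_{g'})$, using $\tau=s/2$ in part (b). The points with $b=-1$ are shattered by $\mathcal G$, so there are at most $d_s^{\mathcal G}$ of them. The other points lie in $g$. They are shattered by $\mathcal H$ in the binary case, and $(s/4)$-shattered in general. So $|T|\le d^{\mathcal G}+d^{\mathcal H}$ in the binary case, and $|T|\le d_s^{\mathcal G}+d_{s/4}^{\mathcal H}$ in general. Both claims follow. ∎

## Appendix B: Proof of Lemma 4.3 (finite dimension $\to$ learnability)

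Let $n$ exceed a large absolute constant, and let $1\le J\le\log_2n$. Set
$$\Lambda=\ln\frac n{s\delta},\qquad L=\lceil400\Lambda\rceil.$$
Call an event *rare* if its probability is $O(e^{-\Lambda})$. We will exclude $O(J)$ rare events, whose total probability is at most $\delta$.

Write $\mathrm{fat}(Z)$ for the size of the largest subset of $Z$ that $\mathcal C$ $s$-shatters. This quantity is monotone and subadditive in $Z$.

### B.1 Decomposing a sample

The level and default that $\mathtt{Sweep}$ assigns to a point depend only on that point and the input multiset.

**Lemma B.1.** On every input, $\mathtt{Sweep}_J$ has the following properties.

(a) For $j\le J$, at most $2^{j+1}$ specialists are selected by the end of phase $j$. At every point of level at most $j$, two of them are defined and clash.

(b) For $j\le J+1$ and $c\in\mathcal C$, there are at most $2^{1-j}n$ indices of level at least $j$ where $c$ is defined and clashes with the default.

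(c) For $j\le J$, the set $W$ of points of level at most $j$ has $\mathrm{fat}(W)\le2^{j+1}d$.

Parts (a) and (b) hold for any clash relation.

*Proof.* (a) Each index is advanced at most twice, and each selection through phase $j$ advances more than $2^{-j}n$ indices. At a contested index, the specialists that claimed and contested it clash.

(b) This is trivial for $j=1$. Otherwise, $c$ would advance all these indices at the end of phase $j-1$, so the stopping condition gives the bound.

(c) Let $T\subseteq W$ be $s$-shattered, and let $c^*$ be the specialist that is high on all of $T$. At each point of $T$ another specialist takes a smaller value, so $c^*$ is defined throughout $T$. By (a), each $x\in T$ lies in $\mathrm{Con}_s(c^*,c)$ for one of at most $2^{j+1}$ selected specialists $c$. Each of these regions contains at most $d$ points of $T$. ∎

### B.2 Decomposing the domain

**Lemma B.2.** Except on a rare event, Steps 1 and 2 of Algorithm 2 have the following properties.

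(a) For all $c\in\mathcal C$ and $j\le J+1$,
$$P\big(x\in X_j\cap\mathrm{dom}(c),\ |c(x)-u(x)|\ge3s\big)\le17\cdot2^{-j}.$$

(b) Except on a rare event, a fresh sample $Z^*$ of size $2n$ satisfies $\mathrm{fat}(Z^*\cap X_j)=O(2^jd\Lambda^2)$ for all $j\le J$.

*Proof.* Let $\pi_x$ be the law of a single vote $(j',u')$ on $x$. By the choice of medians, each of the events
$$\{j'\le\hat\jmath(x)\},\qquad\{j'\ge\hat\jmath(x),\ u'\le u(x)\},\qquad\{j'\ge\hat\jmath(x),\ u'\ge u(x)\}$$
contains at least a quarter of the votes. Call $x$ *good* if all three have $\pi_x$-probability at least $1/8$, and *bad* otherwise.

There are at most $3(J+1)|V_0|$ possible events of these forms. By Hoeffding's inequality, a fixed $x$ is bad with probability at most $3(J+1)|V_0|e^{-L/32}=O(e^{-11\Lambda})$. By Markov's inequality, except on a rare event, the bad points have mass at most $e^{-2\Lambda}\le2^{-J-1}$. Assume this from now on.

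(a) Suppose $x\in X_j\cap\mathrm{dom}(c)$ is good and $c(x)\ge u(x)+3s$. Every vote with $u'\le u(x)$ has an unrounded default that clashes with $c(x)$. So, with $\pi_x$-probability at least $1/8$, the point receives level at least $j$ and a default that clashes with $c(x)$. The case $c(x)\le u(x)-3s$ is symmetric.

When $x\sim P$, the input to $\mathtt{Sweep}$ is exchangeable. By Lemma B.1(b), the probability of such a level and clash is then at most $2^{1-j}$. Hence the good points in question have mass at most $16\cdot2^{-j}$. Adding the bad points proves (a), for all $c$ at once.

(b) The event that $Z^*$ contains a bad point is rare. Every good point of $X_j$ belongs to the nonrandom set
$$X_j^\circ=\{x:\pi_x(j'\le j)\ge1/8\}.$$
It therefore suffices to bound $\mathrm{fat}(Z^*\cap X_j^\circ)$.

Extend $Z^*$ to an i.i.d. sample $z_1,\dots,z_N$, where $N=L(n-1)+1$. Fix $j$. Say that an $n$-element set $I\subseteq[N]$ *captures* $i\in I$ if $\mathtt{Sweep}_J(z_I)$ gives $i$ level at most $j$. Let $U_i$ be the fraction of the $n$-element sets containing $i$ that capture it.

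Conditioned on any value $z_i\in X_j^\circ$, the variable $U_i$ has the form in Fact 2.3 and has mean at least $1/8$. Thus $U_i<1/16$ with probability at most $e^{-L/128}\le e^{-3\Lambda}$. By a union bound over $i\le2n$ and $j\le J$, we may exclude all these events.

A uniformly random $I$ now captures each $i\le2n$ with $z_i\in X_j^\circ$ with probability at least $n/(16N)\ge1/(16L)$. Consequently, some $\lceil16L\ln(4n)\rceil=O(\Lambda^2)$ sets together capture all these indices. Lemma B.1(c) and subadditivity prove (b). ∎

Fix an outcome of Steps 1 and 2 that satisfies Lemma B.2.

**Lemma B.3.** For each $j\le J$ there is $D_j=O(2^jd\Lambda^4)$ such that the following holds except on a rare event. We have $\ln|\mathcal C_j|\le D_j$, and every $c\in\mathcal C$ has some $\tilde c\in\mathcal C_j$ with
$$P\big(x\in X_j,\ |c(x)-\tilde c(x)|>15s\big)=O(D_j/n).$$

*Proof.* Let $Z'$ be an independent copy of $Z$. By Lemmas A.2 and B.2(b), we can choose $D_j\ge\Lambda$ of the stated order so that, except on a rare event, every subfamily separated by more than $3s$ on $(Z\cup Z')\cap X_j$ has size at most $e^{D_j}$. This bounds $|\mathcal C_j|$. It also gives a $3s$-cover of $\mathcal C$ on that set, in the supremum norm, of size at most $e^{D_j}$.

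Put $t=\lceil5D_j\rceil$. Let $B$ be the event that some $c,c'\in\mathcal C$ are within $3s$ on $Z\cap X_j$, but differ by more than $15s$ on a subset of $X_j$ of mass above $2t/n$. Given any $Z$ in $B$, Chernoff's bound shows that $Z'$ hits this subset at least $t$ times with probability at least $1/2$.

In that case, replace $c,c'$ by their representatives in the cover. The representatives differ by more than $9s$ at no point of $Z\cap X_j$, and at $t$ or more entries of $Z'$ in $X_j$.

Condition on the unordered pairs $\{z_i,z_i'\}$, which fixes the cover, and swap within the pairs at random. For two fixed representatives, this pattern has probability at most $2^{-t}$. Hence
$$\Pr[B]\le O(e^{-\Lambda})+2e^{2D_j}2^{-t}=O(e^{-\Lambda}).$$
By maximality of $\mathcal C_j$, every $c$ is within $3s$ of some $\tilde c\in\mathcal C_j$ on $Z\cap X_j$. Outside $B$, this $\tilde c$ has the required property. ∎

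### B.3 Learning with a default

Fix a finite benchmark $\mathcal N$, a predictor $u$ and $\beta\in(0,1]$. For a specialist $c$ and a randomized predictor $\phi$, define
$$q(c)=P\big(x\in\mathrm{dom}(c),\ c(x)\ne u(x)\big),\qquad p(\phi,c)=\Pr_{x,\ v\sim\phi(x)}\big[x\in\mathrm{dom}(c),\ v\ne u(x)\big].$$

**Lemma B.4.** For any prediction set, $n$ examples suffice to find $\phi$ such that, with probability at least $1-\delta'$, all $c\in\mathcal N$ satisfy
$$R(\phi,c)+\beta\,p(\phi,c)\le3\beta\,q(c)+\frac{18\ln(|\mathcal N|^2/\delta')}{\beta n}.$$

*Proof.* Let $\eta=\beta/18$ and $\ell'(x,y,v)=\ell(x,y,v)+2\beta\,\mathbf 1[v\ne u(x)]\in[0,3]$. Start with weights $w_1(c)=1$.

At $x$, the predictor $\phi_t$ draws a specialist defined at $x$ with probability proportional to $w_t$, and follows it. If there is none, it predicts $u(x)$. After example $(x_t,y_t)$, set $w_{t+1}(c)=w_t(c)(1+\eta r_t(c))$, where
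$$r_t(c)=\mathbf 1[x_t\in\mathrm{dom}(c)]\Big(\mathbb E_{v\sim\phi_t(x_t)}\ell'(x_t,y_t,v)-\ell'(x_t,y_t,c(x_t))\Big).$$
The weights stay positive, and $\sum_cw_t(c)r_t(c)=0$. Their sum is therefore constant, so $w_{n+1}(c)\le|\mathcal N|$.

Fix $c$, and let $\mathbb E_t$ denote expectation given the first $t-1$ examples. Since $(1+z)^{-1}\le1-z+2z^2$ for $z\ge-1/2$, the process
$$w_{k+1}(c)^{-1}\exp\Big(\sum_{t\le k}\big(\eta\,\mathbb E_tr_t-2\eta^2\,\mathbb E_tr_t^2\big)\Big)$$
is a supermartingale starting at 1. By Markov's inequality and a union bound, with probability at least $1-\delta'$, every $c$ satisfies
$$\sum_{t\le n}\big(\mathbb E_tr_t-2\eta\,\mathbb E_tr_t^2\big)\le\eta^{-1}\ln(|\mathcal N|^2/\delta').$$
Moreover,
$$\mathbb E_tr_t=R(\phi_t,c)+2\beta\big(p(\phi_t,c)-q(c)\big),\qquad\mathbb E_tr_t^2\le9\big(p(\phi_t,c)+q(c)\big).$$
The inequality holds because two predictions can differ only if one of them differs from $u(x)$. Substitute these expressions, and let $\phi$ be the average of $\phi_1,\dots,\phi_n$. ∎

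The term $\beta\,p(\phi,c)$ pays for making the predictor deterministic.

**Lemma B.5.** Suppose $u$ and all members of $\mathcal N$ predict in $V_0$. Then $2n$ examples suffice to find a deterministic $f$ such that, except on a rare event, all $c\in\mathcal N$ satisfy
$$R(f,c)\le3\beta\,q(c)+O\Big(\frac{\Lambda(\ln|\mathcal N|+\Lambda)}{\beta n}\Big).$$

*Proof.* Obtain $\phi$ from Lemma B.4 with $\delta'=e^{-\Lambda}$. Partition $\mathcal X$ into finitely many cells according to the values of $u$ and of all members of $\mathcal N$. Then $\phi$ is constant on each cell. For a cell $A$, let $\mu_A=P(A)$, and let $L_A(v)$ be the conditional expected loss of prediction $v$. Cells of mass zero play no role in the analysis.

Draw $n$ more examples, of which $n_A$ fall in $A$. Let $\hat L_A$ be the empirical version of $L_A$, and put $w_A=\min\{1,\sqrt{\Lambda/n_A}\}$. If $n_A=0$, set $\hat L_A=0$ and $w_A=1$. Except on a rare event, all cells and all $v\in V_0$ satisfy
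$$|\hat L_A(v)-L_A(v)|\le w_A,\qquad\mu_Aw_A^2\le16\Lambda/n.\tag{2}$$
For the first bound, condition on the cells of the examples and apply Hoeffding's inequality to the at most $n$ occupied cells. The second is immediate if $\mu_A\le16\Lambda/n$. There are at most $n$ other cells, and each has $n_A\ge n\mu_A/2$ except with probability $e^{-2\Lambda}$.

Assume (2), and put
$$\lambda=\frac{\beta n}{256\Lambda},\qquad\bar L_A=\mathbb E_{v\sim\phi(A)}\big[L_A(v)+\beta\,\mathbf 1[v\ne u(A)]\big].$$
Then $16\lambda\mu_Aw_A^2\le\beta$. We choose the values $f(A)$ independently, so that
$$\mathbb E\exp\big(\lambda\mu_A(L_A(f(A))-\bar L_A)\big)\le1.\tag{3}$$

*Case $w_A\le\beta/4$.* Let $f(A)$ minimize $\hat L_A(v)+\frac\beta2\mathbf 1[v\ne u(A)]$ over $V_0$. By (2), $L_A(f(A))\le L_A(v)+\beta$ for all $v\in V_0$, and $L_A(f(A))\le L_A(u(A))$. This gives (3).

*Case $w_A>\beta/4$.* Let $\hat v$ minimize $\hat L_A$ over $V_0$. Define $\psi(v)=v$ if $\hat L_A(v)\le\hat L_A(\hat v)+2w_A$, and $\psi(v)=\hat v$ otherwise. By (2), $L_A(\psi(v))\le L_A(v)$, and all values $L_A(\psi(v))$ lie in an interval of length $4w_A$.

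Draw $v\sim\phi(A)$ once, and set $f(A)=\psi(v)$. The variable $\xi=L_A(\psi(v))-L_A(\psi(u(A)))$ satisfies $|\xi|\le4w_A\mathbf 1[v\ne u(A)]$. Hence $\lambda\mu_A|\xi|\le16\lambda\mu_Aw_A^2/\beta\le1$. Using $e^z\le1+z+z^2$ for $|z|\le1$, we get
$$\mathbb Ee^{\lambda\mu_A\xi}\le\exp\Big(\lambda\mu_A\big(\mathbb E\xi+\beta\Pr[v\ne u(A)]\big)\Big).$$
Together with $L_A(\psi(v))\le L_A(v)$, this gives (3).

For each $c\in\mathcal N$, multiply (3) over the cells in $\mathrm{dom}(c)$. By Markov's inequality and a union bound, except on a rare event, all $c\in\mathcal N$ satisfy
$$R(f,c)\le R(\phi,c)+\beta\,p(\phi,c)+(\ln|\mathcal N|+\Lambda)/\lambda.$$
Lemma B.4 completes the proof. ∎

### B.4 Combining the levels

Exclude the rare events above, fix $c\in\mathcal C$, and split $R(f,c)$ over the sets $X_j$.

For $j\le J$, take $\tilde c$ from Lemma B.3, and let $\bar c\in\mathcal N_j$ be its image in Step 4. Lemma B.2(a) gives $q(\bar c)\le17\cdot2^{-j}$. Outside a set of mass $O(D_j/n)$, the functions $c$ and $\bar c$ are within $18s<1$ on $X_j$. In particular, they are defined at the same points there. By Lemma B.5 with $\beta=2^{j-J}$, level $j$ contributes at most
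$$R(f_j,\bar c)+\omega P(X_j)+O(D_j/n)\le\omega P(X_j)+O\Big(2^{-J}+\frac{2^Jd\Lambda^5}n\Big).$$
By Lemma B.2(a), level $J+1$ contributes at most $\omega P(X_{J+1})+O(2^{-J})$. Since $J=O(\Lambda)$,
$$\sup_{c\in\mathcal C}R(f,c)\le\omega+O\Big(\Lambda2^{-J}+\frac{2^Jd\Lambda^6}n\Big).$$

Choose a large constant $C_1$, and then a much larger constant $C_2$. Take the least $n$ with $n\ge C_2d\Lambda^7/\alpha^2$, and the least $J$ with $2^J\ge C_1\Lambda/\alpha$. Then $J\le\log_2n$, and the regret is at most $\omega+\alpha$. The learner uses $L(n-1)+3n=O(d\Lambda^8/\alpha^2)$ examples, where $\Lambda=O(\log\frac d{s\alpha\delta})$. ∎

## Appendix C: Proof of Lemma 4.4 (learnability $\to$ finite dimension)

Take a cube $(T,a,b)$ from Lemma A.3 inside $\mathrm{Con}_s(c_0,c_1)$. In classification, set $s=1/(20K)$ and $\tau=0$. Since $a>b\ge-1$, every value of $a$ is a prediction.

If $b\ne-1$ on at least half of $T$, keep only those points. Otherwise, keep the points with $b=-1$. At each of them, $c_0$ or $c_1$ differs from $a$ by at least $s/2$. Keep a subset of at least half of them on which the same specialist does so, and replace $b$ by that specialist.

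In both cases we obtain a set $T$, of size $t$ at least a quarter of the original size, with three properties:

- $|a-b|\ge s/2$ on $T$.
- Some specialist $c_b$ is within $\tau$ of $b$ throughout $T$.
- For each $E\subseteq T$, some specialist $c_E$ is within $\tau$ of $a$ on $E$. At each other point of $T$, it is undefined or within $\tau$ of $b$.

Let $P$ be uniform on $T$, and consider a learner using $m$ examples.

**Part (a).** Put $\beta=25\alpha\le1/2$, and suppose $m\le t/(14\beta^2)$. Place each point in $E$ independently with probability $1/4$. The label of $x$ is $a(x)$ with probability $(1+\beta)/2$ if $x\in E$, and with probability $(1-\beta)/2$ if $x\notin E$. Otherwise it is $b(x)$.

Let $\phi(x)$ be the probability that the output $f$ predicts $a(x)$. Changing all its other predictions to $b(x)$ cannot increase its loss. Therefore
$$R(f,c_E)\ge R_1:=\frac\beta t\sum_{x\in E}(1-\phi(x)),\qquad R(f,c_b)\ge R_2:=\frac\beta t\Big(\sum_{x\notin E}\phi(x)-\sum_{x\in E}\phi(x)\Big).$$
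Write $\Delta_x=\mathbb E[\phi(x)\mid x\in E]-\mathbb E[\phi(x)\mid x\notin E]$. For two sets $E$ that differ only at $x$, the sample laws have KL divergence
$$\frac mt\,\beta\ln\frac{1+\beta}{1-\beta}\le\frac{3m\beta^2}t\le\frac3{14}.$$
Pinsker's inequality gives $\Delta_x\le1/3$. Hence
$$\mathbb E[2R_1+R_2]=\frac\beta t\sum_{x\in T}\Big(\frac12-\frac34\Delta_x\Big)\ge\frac\beta4,$$
so $\mathbb E\max\{R_1,R_2\}\ge\beta/12$.

Both $R_1$ and $R_2$ are at most $\beta$. For a successful learner, this expectation would be at most $\alpha+\delta\beta\le2\beta/25$, a contradiction. Since $t=\Omega(d/\log K)$, part (a) follows.

**Part (b).** Let $B(p,v)\in[0,1]$ be the excess expected loss of predicting $v$ rather than $p$ when $y\sim\mathrm{Ber}(p)$. By compactness and strict propriety, there is $\kappa\in(0,1]$ such that $B(p,v)+B(p',v)\ge\kappa$ for all $v$ whenever $|p-p'|\ge s/2$. Choose $\tau\le s$ so that moving a prediction by at most $\tau$ changes the loss by at most $\rho=\kappa^2/64$. Take $t\ge2m$.

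Place each point in $E$ independently with probability $\theta=\kappa/8$. Draw labels from $\mathrm{Ber}(a(x))$ on $E$, and from $\mathrm{Ber}(b(x))$ elsewhere. Let $U_x$ be the event that $x$ is absent from the sample, so $\Pr[U_x]\ge1/2$. Define
$$A_a=\frac1t\sum_{x\in T}\mathbb E\big[\mathbf 1_{U_x}B(a(x),f(x))\big],$$
and define $A_b$ likewise. Then $A_a+A_b\ge\kappa/2$. Given $U_x$, the output is independent of whether $x\in E$. It follows that
$$\mathbb ER(f,c_E)\ge\theta A_a-\rho,\qquad\mathbb ER(f,c_b)\ge(1-\theta)A_b-\theta-\rho.$$
One of $A_a,A_b$ is at least $\kappa/4$. In either case, $\mathbb E\sup_cR(f,c)\ge\kappa^2/64$. This holds for every $m$, so no learner exists when $\alpha+\delta<\kappa^2/64$. ∎

## Appendix D: Proofs of Theorem 5.1 and Corollary 5.2

*Proof of Theorem 5.1.* Learnability implies local learnability by definition. For the converse, fix $\alpha$. Choose $m\ge1$ so that each local learner, given $m$ examples, has expected regret at most $\alpha$ to every specialist. Choose $J$ with $\alpha/2<2^{-J}\le\alpha$, and let $n=\lceil32m/\alpha^3\rceil$. Here, two predictions clash if they differ.

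Given $n-1$ labeled examples, define a randomized predictor $\phi$ as follows. On input $x$, run $\mathtt{Sweep}_J$ on the $n$ points including $x$. Partition the contested indices into blocks according to the specialists that claimed and contested them. There are at most $16/\alpha^2$ blocks, each inside a conflict region.

If $x$ is uncontested or alone in its block, predict its default. Otherwise, draw $m$ examples with replacement from the rest of its block, run that region's learner, and follow its prediction.

Fix $c$ and $n$ labeled examples, and let the test index be uniform. By Lemma B.1(b), uncontested indices contribute at most $\alpha$ to the expected regret. In a block $B$, training on draws from all of $B$ would give expected regret at most $\alpha$. Omitting the test index changes the training law by at most $m/|B|$ in total variation. So the block has expected regret at most $\alpha+2m/|B|$, which also holds trivially if $|B|=1$. By exchangeability,
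$$\mathbb ER(\phi,c)\le2\alpha+\frac{32m}{\alpha^2n}\le3\alpha\qquad\text{for each }c\in\mathcal C.$$

To obtain a simultaneous guarantee, let $\bar\phi$ be the average of $M$ independently trained copies of $\phi$. Let $e(x,y)$ be the loss of $\bar\phi$ at $(x,y)$ minus its expectation over training. Then
$$\sup_cR(\bar\phi,c)\le3\alpha+\mathbb E_{\mathcal D}|e(x,y)|.$$
Each $e(x,y)$ has mean zero and variance at most $1/M$, so the last term has expectation at most $M^{-1/2}$. For $M\ge(\alpha\delta)^{-2}$, it is at most $\alpha$ with probability at least $1-\delta$. ∎

*Proof of Corollary 5.2.* A multi-group learner is an agnostic learner for every $\mathcal H|_g$, with a common sample bound. In the realizable case, replacing a randomized prediction by its most likely label at most doubles the error. Fact 2.4 therefore bounds the DS dimensions.

If $\mathcal G$ shatters $T\subseteq\{h\ne h'\}$, then the argument for part (a) in Appendix C applies with $a=h$ and $b=h'$. It shows that $\Omega(|T|/\alpha^2)$ examples are needed. Thus both conditions are necessary.

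For sufficiency, we verify local learnability. On every conflict region, $\mathcal G$ has bounded VC dimension and $\mathcal H$ has bounded DS dimension, with bounds independent of the region. For a distribution supported there, use three independent samples.

1. Keep one group for each trace of $\mathcal G$ on the first sample. By the VC theorem for symmetric differences, with high probability every group differs from a kept group on mass at most $\alpha$.
2. For each kept group $g$, apply the agnostic learner of Fact 2.4 to the examples of the second sample that fall in $g$. With high probability, its output $\hat h_g$ has regret at most $\alpha$ to every $h|_g$. Groups of mass at most $\alpha$ satisfy this automatically, and the others receive enough examples.
3. Apply Lemma B.4 to the finite benchmark $\{\hat h_g|_g\}$, with $\beta=\alpha$ and any default.

The regret is $O(\alpha)$, and all sample sizes can be chosen independently of the region. Theorem 5.1 completes the proof. ∎

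## Appendix E: Proof of Theorem 5.3

Let $\mathcal X$ be the disjoint union, over primes $p$, of $\mathcal X_p=[p]\times[k]\times\mathbb F_p^2$. Fixing the first coordinate in $\mathcal X_p$ gives a *block*, and fixing the first two gives a *plane*. A *line* means a nonvertical line in a plane.

Let $\mathcal H$ consist of the zero function and the indicators of blocks. Let $\mathcal G$ consist of all sets whose intersection with each plane is empty, a line, or the whole plane.

We have $d^{\mathcal H}=1$. The groups cannot shatter four points in a plane, since that would require two distinct lines with two common points. Two distinct hypotheses disagree on $k$ or $2k$ planes, so $k\le d^{\mathcal G}\le6k$. By Proposition 3.2, the conflict dimension is $\Theta(k)$.

Choose a prime $p\in[1/(2\gamma),1/\gamma]$, and put $\beta=10\varepsilon$. Let $P$ be uniform on $\mathcal X_p$. Plant an independent uniformly random line in each of its planes, and let $g^*$ be the union of these lines. The label is 1 with probability $(1-\beta)/2$ on $g^*$, and with probability $(1+\beta)/2$ elsewhere. Both $g^*$ and each block of $\mathcal X_p$ are groups of mass $1/p\ge\gamma$.

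Let $\phi(x)$ be the probability that the output predicts 1 at $x$. Let $A$ and $B$ be its averages over $\mathcal X_p$ and $g^*$, respectively. If the learner succeeds, comparison with the zero function on $g^*$ gives $\beta B\le\varepsilon$. Comparison with each block's indicator, averaged over the blocks, gives $\beta(1-A-2/p)\le\varepsilon$. For $p\ge20$, success thus implies $A-B\ge0.7$. Consequently,
$$\frac1{|\mathcal X_p|}\sum_{x\in\mathcal X_p}\big(\mathbb E\phi(x)-\mathbb E[\phi(x)\mid x\in g^*]\big)=\mathbb E[A-B]\ge0.9\cdot0.7-0.1>\frac12.\tag{4}$$

Fix $x$, and condition on the lines in all other planes. Let $Q$ be the law of $m$ examples when no line is planted in the plane of $x$. The two expectations in (4) correspond to two mixtures: the planted line is uniform among all lines, or uniform among the $p$ lines through $x$.

Put $\kappa=4\beta^2/(1-\beta^2)$. For either mixture $Q'$, expanding the squared likelihood ratio gives
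$$1+\chi^2(Q'\|Q)=\mathbb E_{l,l'}\Big(1+\frac{\kappa|l\cap l'|}{kp^3}\Big)^m\le e^{m\kappa/(kp^3)}+\frac1p\,e^{m\kappa/(kp^2)}.$$
Here $l,l'$ are independent lines from the mixing distribution. They coincide with probability at most $1/p$, and otherwise share at most one point.

If $m\le kp^2\ln p/(2\kappa)$, then $\chi^2(Q'\|Q)\le p^{1/(2p)}+p^{-1/2}-1$, which is less than $1/4$ for large $p$. Both mixtures are then within $1/4$ of $Q$ in total variation. Every summand in (4) is therefore at most $1/2$, a contradiction. Hence $m=\Omega(k\log(1/\gamma)/(\gamma\varepsilon)^2)$.

The last assertion of the theorem follows by taking $\varepsilon=1/20$ and $\gamma=20\alpha$. ∎
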